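# Two Fourth-Root Barriers for Tuning Regularized PQL in Mixed Models with One Random Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized penalized quasi-likelihood (PQL) selects the effects in a generalized linear mixed model by minimizing an information criterion along one solution path. We determine how weak the effects and how small the clusters can be before this fails. We study canonical-link models with one random intercept or slope, whose mean depends on a fixed number of cluster-level covariates. There are $n$ clusters of comparable size $m$, where $m$ is at least a power of $n$ and $m\log n=o(n)$. The adaptive weights have the power two used in the original simulations. First, when an explicit design constant is bounded away from zero, true effects of one sign and of order $n^{-1/4}$ can be lost whatever the complexity penalty, because deleting them increases the quasi-likelihood. Effects of order $(\log n/n)^{1/2}$ are detectable by other means. Second, the published criterion is selection consistent at every fixed parameter in all these models if and only if $m^4\log n/n\to\infty$. We also find its exact detection boundary for effects of larger order than $1/m$ and $n^{-1/2}$. For large clusters, this boundary worsens as the clusters grow.

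**Keywords:** adaptive lasso, detection boundary, generalized linear mixed models, information criteria, lower bounds, quasi-likelihood

# 1 Introduction

Penalized quasi-likelihood (PQL, Breslow and Clayton, 1993) fits a generalized linear mixed model (GLMM) without integrating over the random effects. Hui, Müller and Welsh (2017), hereafter HMW, turned it into a fast selection method. They added an adaptive lasso penalty (Zou, 2006) on the fixed effects and an adaptive group lasso penalty (Yuan and Lin, 2006) on the random effects. One tuning parameter controls both penalties, and it is chosen by an information criterion whose loss is the PQL itself. HMW state that the procedure is selection consistent when the cluster size $m$ grows, however slowly, with the number of clusters $n$, and $m/n\to0$.

Related theory gives sufficient conditions at a fixed parameter. Vonesh et al. (2002) obtained convergence rates for PQL with growing clusters, and Hui (2021) gave a consistency theorem for another PQL information criterion. Ning et al. (2024) proved that the PQL fixed effects, computed with a working covariance matrix, are asymptotically normal about the truth when $n/m^2\to0$. To our knowledge, neither a necessary growth rate for the cluster size nor a detection boundary is known for regularized PQL.

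Some loss of sensitivity is unavoidable. Every consistent selection method misses effects of order $n^{-1/2}$ (Leeb and Pötscher, 2008), and Pötscher and Schneider (2009) quantified this for the adaptive lasso in linear regression. There, the loss can be reduced to an arbitrarily slowly growing factor by penalizing less. For regularized PQL we find a polynomial loss that no complexity penalty removes.

In this article, we analyze the whole procedure, including its maximum likelihood weights and the re-estimation of the variance along the path. We use models with one random effect and cluster-level covariates, with $m$ at least a power of $n$ and $m\log n=o(n)$. Write $\kappa$ for the power in the adaptive weights. Our contributions are as follows.

1. For $\kappa>1$, under a non-degeneracy condition, no criterion that rewards a larger PQL and fewer coefficients detects effects of one sign between order $n^{-1/2}$ and an explicit multiple of $n^{-1/(2\kappa)}$ (Theorem 1).
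2. For $\kappa\le2$, we find the detection boundary of the HMW criterion, including its constant, among effects of larger order than $1/m$ and $n^{-1/2}$ (Theorem 2).
3. Taking $\kappa\le1$ to avoid the first barrier makes that criterion inconsistent, under the same non-degeneracy condition, when $m^2\log n=o(n)$ (Proposition 1).
4. For $\kappa\ge2$, the criterion is consistent throughout the class if and only if $m^4\log n/n\to\infty$ (Theorem 3).

# 2 Generalized Linear Mixed Models

Let $y_{ij}$, $j=1,\ldots,m_i$, be the responses in cluster $i=1,\ldots,n$, and put $m=\min_i m_i$. Given independent random effects $b_i\sim N(0,D)$, the responses are independent with density $f(y\mid\eta)=\exp\{y\eta-a(\eta)+c(y)\}$, where

$$\eta_{ij}=z_{ij}\theta_i,\qquad \theta_i=x_i^T\beta+b_i,\qquad \beta\in\mathbb R^p .$$

The choice $z_{ij}=1$ gives a random intercept model with baseline covariates. Other choices give a random slope.

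Define

$$\bar y_i=\frac1m\sum_j z_{ij}y_{ij},\qquad a_i(\theta)=\frac1m\sum_j a(z_{ij}\theta),\qquad h_i=\frac1{a_i''},\qquad \Sigma=\frac1n\sum_i x_ix_i^T .$$

Up to a constant, the conditional log-likelihood of cluster $i$ is $m\{\bar y_i\theta_i-a_i(\theta_i)\}$. We write $L$ for minus twice the PQL,

$$L=-2\sum_{i,j}\log f(y_{ij}\mid\eta_{ij})+\|b\|^2/D, \tag{1}$$

where the last term is zero if $b=0$.

# 3 Regularized PQL Estimation

Let $(\tilde\beta,\tilde D)$ be the maximum likelihood estimates in the full model. The adaptive weights are $v_k=|\tilde\beta_k|^{-\kappa}$ and $w=\tilde D^{-\kappa}$. HMW use $\kappa=2$ in their simulations and choose between $\kappa=1$ and $\kappa=2$ in their application.

**Definition.** *A fit at $\lambda\ge0$ that retains the random effect is a triple $(\beta,b,D)$ with $b\ne0$, such that $(\beta,b)$ minimizes*

$$L/2+\lambda\sum_k v_k|\beta_k|+\lambda w\|b\|$$

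*for the given $D>0$, and $D$ is a fixed point of the HMW update,*

$$D=\frac1n\sum_i\left[\{ma_i''(\theta_i)+1/D\}^{-1}+b_i^2\right]. \tag{2}$$

*A fit that removes the random effect has $b=0$ and $D=0$.*

## 3.1 The Effect of Estimating the Variance

Dividing (2) by $D$ gives the exact identity

$$\|b\|^2/D=n-\sum_i\{1+mDa_i''(\theta_i)\}^{-1}. \tag{3}$$

The last term of (1) is therefore almost constant along the path. When a cluster-level effect is deleted, the $b_i$ absorb it and $D$ increases to match. Absorption of this kind is familiar from conditional criteria, which focus on the observed clusters (Vaida and Blanchard, 2005). Here it means that selection is decided by terms of order $n/m$ in $L$.

## 3.2 Tuning Parameter Selection

The selected fit minimizes

$$\mathrm{IC}=L+\pi_n\,\#\{k:\beta_k\ne0\}+2n\,1(b\ne0) \tag{4}$$

over all fits and all $\lambda\ge0$. With $\pi_n=\log n$, this is the HMW criterion multiplied by the total sample size. We do not assume that the fit at each $\lambda$ is unique.

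# 4 Asymptotic Properties

The design is non-random and may depend on $n$. We use the following conditions, in which $c$, $C$ and $C_k$ are positive constants.

(A1) The function $a$ is finite on $\mathbb R$, with $a''>0$ and $|a^{(k)}|\le C_ka''$ for each $k\ge3$.

(A2) The dimension $p$ is fixed. The quantities $\|x_i\|$, $|z_{ij}|$ and $m_i/m$ are at most $C$. Both $m^{-1}\sum_jz_{ij}^2$ and the smallest eigenvalue of $\Sigma$ are at least $c$.

(A3) $m\ge n^c$ and $m\log n/n\to0$.

(A4) The true parameter is $(\beta_n,D_0)$, where $\beta_n\to\beta_0$ and $D_0>0$. The estimates $(\tilde\beta,\tilde D)$ maximize the marginal likelihood over a compact subset of $\mathbb R^p\times(0,\infty)$ with $(\beta_0,D_0)$ in its interior.

Condition (A1) covers Poisson, Bernoulli and unit-variance normal responses. Coefficients with a non-zero limit, such as an intercept, may be left unpenalized without changing the proofs.

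These conditions differ from those of HMW. Their condition (C3) bounds from below the eigenvalues of the conditional information for $(\beta,b)$, divided by the total sample size. It cannot hold literally, since the diagonal entry for any one $b_i$ is $O_p(1/n)$. Even after rescaling, it excludes a covariate with both a fixed and a random coefficient, as in their simulations and application. Our negative results therefore do not formally contradict their theorem. They show where its conclusion fails in models of the kind for which the method is used.

With expectations over $b\sim N(0,D_0)$, define

$$\xi=\frac1n\sum_i x_i\,E h_i'(x_i^T\beta_0+b),\qquad K=\frac1n\sum_iE\{b^2h_i(x_i^T\beta_0+b)\},\qquad A=KD_0^{-\kappa-3/2}.$$

These may depend on $n$. They are bounded, and $A$ is bounded away from zero. Put $\iota=m^{-1}+n^{-1/2}$ and $\epsilon=\iota+\|\beta_n-\beta_0\|$. All our results rest on the following description of the path.

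**Lemma 1.** *Assume (A1)–(A4), $\kappa>0$ and $0\le\pi_n=o(n/m)$. Let $\bar t\to0$ sufficiently slowly. With probability tending to one, there is a continuous curve of fits indexed by $t\in[0,\bar t]$, starting at $\lambda=0$, with the following properties.*

*(a) Every fit on the curve retains the random effect and each coefficient with $\beta_{0k}\neq0$. Every fit off the curve has larger $L$ and larger $\mathrm{IC}$ than the fit at $t=0$.*

*(b) Let $\Delta$ denote the change from $t$ to $t'$. Uniformly in $t$ and $t'$,*

$$\frac{mD_0}{2n}\,\Delta L=A\,\Delta t-\xi^T\Delta\beta+O_p(\epsilon+t+t')\,(|\Delta t|+\|\Delta\beta\|). \tag{5}$$

A log-likelihood is locally quadratic in $\beta$, whereas (5) is linear. Its first term is the cost of shrinking the random effects, which accompanies any increase in the shared tuning parameter. Its second term can have either sign.

## 4.1 Limits on the Signal Strength

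Throughout this subsection, the first $p-1$ true coefficients are fixed and non-zero, and the last is $\delta_n\to0$. Let $d$ be the vector with $d_p=1$ and $(\Sigma d)_k=0$ for $k<p$, so that $d^Tx_i$ is the residual of the last covariate on the others. Put

$$s=d^T\Sigma d,\qquad \zeta=d^T\xi .$$

**Theorem 1.** *Assume (A1)–(A4), $\kappa>1$ and $\liminf|\zeta|>0$. Suppose that $\zeta\delta_n<0$, $\sqrt n|\delta_n|\to\infty$ and*

$$\limsup\ \frac{As\sqrt n\,|\delta_n|^{\kappa}}{|\zeta|}<1. \tag{6}$$

*Then, with probability tending to one, $L$ has a unique minimizer among all fits. This fit has $\beta_p=0$ and retains all the other effects. On the same event, the true model is not selected by any function of $L$ and the numbers of fixed and random coefficients that is strictly increasing in $L$ and non-decreasing in the number of fixed effects. The function may depend on the data.*

For $\kappa=2$, the lost effects reach order $n^{-1/4}$, so their Wald statistics reach order $n^{1/4}$. Refitting the selected model, as in the hybrid estimator of HMW, cannot restore them.

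The data do contain enough information. By Lemma 2 in Appendix A, thresholding $|\tilde\beta_k|$ at $(\log n/n)^{1/2}$ consistently selects the fixed effects whenever the non-zero ones are at least twice that size.

The next result gives the exact boundary for the HMW criterion. With $r_+=\max(r,0)$, define

$$R_n=\frac{As\sqrt n\,|\delta_n|^{1+\kappa}+(\zeta\delta_n)_+}{D_0\,m\log n/(2n)+(-\zeta\delta_n)_+}.$$

**Theorem 2.** *Assume (A1)–(A4), $0<\kappa\le2$, $\pi_n=\log n$ and $\min(m,\sqrt n)|\delta_n|\to\infty$. If $\liminf R_n>1$, the true model is selected with probability tending to one. If $\limsup R_n<1$, the last coefficient is omitted with probability tending to one.*

Take $\kappa=2$. When $\liminf|\zeta|>0$ and $n^{1/4}\ll m\ll n^{3/4}/\log n$, Theorem 2 shows that the constant in (6) is attained. In this range, the HMW criterion has the best possible boundary among the criteria of Theorem 1.

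For $m\ge\sqrt n$ and any $\zeta$, the boundary for the less favorable sign has order

$$\max\left\{|\zeta|^{1/2}n^{-1/4},\ (m\log n)^{1/3}n^{-1/2}\right\}.$$

Thus sufficiently large clusters make detection harder. The boundary approaches order $n^{-1/6}$ as $m$ approaches $n/\log n$.

Condition (6) suggests taking $\kappa\le1$. Doing so leads to false selections.

**Proposition 1.** *Assume (A1)–(A4), $\delta_n=0$, $\liminf|\zeta|>0$, $\pi_n=\log n$ and $m^2\log n/n\to0$. The probability of selecting the last coefficient tends to one if $\kappa<1$, and to zero if $\kappa>1$. If $\kappa=1$, it equals*

$$2\Phi\left\{-\frac{|\zeta|}{A(sD_0)^{1/2}}\right\}+o(1),$$

*where $\Phi$ is the standard normal distribution function.*

## 4.2 Limits on the Cluster Size

We now fix $\beta_n=\beta_0$ and allow any number of zero coefficients.

**Theorem 3.** *Let $\kappa\ge2$.*

*(a) Under (A1)–(A4), if $\pi_n/(1+n/m^4)\to\infty$ and $\pi_n=o(n/m)$, then (4) selects the true model with probability tending to one.*

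*(b) Let $m$ satisfy (A3) and $\liminf m^4\log n/n<\infty$. There is a sequence of Poisson random intercept designs satisfying (A1)–(A4), with $p=1$ and $\beta_0=0$, for which the probability that the HMW criterion selects the true model tends to zero along a subsequence.*

*Hence, under (A3), the HMW criterion is consistent for all designs and fixed parameters in the class if and only if $m^4\log n/n\to\infty$.*

The PQL estimate has a bias of order $1/m$, which can exceed its standard error when $m\ll\sqrt n$. One might therefore expect a square-root threshold. However, the leading bias is $-\Sigma^{-1}\xi/(2m)$, and by (5) movement in this direction increases $L$. The criterion thus rejects coefficients created by the leading bias, and only second-order terms can cause overfitting. The same linear term rejects true effects in the direction of the bias, which explains Theorem 1.

Part (a) also supplies a repair. The choice $\pi_n=\log n+n/m^2$ is consistent at fixed parameters for every $m$ satisfying (A3).

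# 5 Application to a Factorial Design

Suppose the clusters are divided equally among the cells of a $2\times2$ design. Let $z_{ij}=1$, $m_i=m$ and $x_i=(1,x_{i2},x_{i3},x_{i2}x_{i3})^T$, with factors coded as $\pm1$. The intercept and the main effects $\beta_{02},\beta_{03}$ are non-zero, the interaction is $\delta_n$, and $\kappa=2$. Here $s=1$.

For Poisson responses, $h_i(\theta)=e^{-\theta}$, and

$$\zeta=-e^{D_0/2-\beta_{01}}\sinh\beta_{02}\sinh\beta_{03},\qquad K=D_0(1+D_0)e^{D_0/2-\beta_{01}}\cosh\beta_{02}\cosh\beta_{03}.$$

Let $\delta_n=\delta n^{-1/4}$, where $\delta$ has the sign of $\beta_{02}\beta_{03}$. By Theorem 1, no complexity penalty recovers the true model if

$$\delta^2<\frac{D_0^{5/2}}{1+D_0}\,|\tanh\beta_{02}\tanh\beta_{03}| .$$

The barrier therefore occurs in a balanced orthogonal design.

For normal responses, $\zeta=0$ and $K=D_0$. When $m\ge\sqrt n$, Theorem 2 gives the boundary $(D_0^{7/2}m\log n/2)^{1/3}n^{-1/2}$. A polynomial loss remains even though PQL has no approximation bias in this model.

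# 6 Discussion

The two barriers have different remedies. The restriction on cluster size disappears with a larger complexity penalty. The restriction on signal strength does not, because the wrong model has both fewer coefficients and a larger PQL. Removing it requires a change to the loss, the weights, or the way in which the two penalties share a tuning parameter.

Our lower bounds apply to any class of GLMMs that contains the models studied here. The matching positive results are proved only for one random effect, cluster-level covariates, known dispersion and a continuous range of $\lambda$. Additional within-cluster covariates or several random effects may require larger clusters, and we leave that question open. The design in Theorem 3(b) is chosen so that the leading bias nearly cancels. It establishes the worst case, whereas Theorem 1 needs no such cancellation.

# A Derivation of the Path Expansion in Equation (5)

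Statements about the data are understood to hold with probability tending to one. Let $S$ be the support of $\beta_0$, let $b_i^0$ be the true random effects, and put $\theta_i^0=x_i^T\beta_n+b_i^0$.

We write $F_i$ for $C\exp(C|\theta_i^0|)$, where $C$ may change between occurrences. Normality and (A3) give $n^{-1}\sum_iF_i=O_p(1)$ and $\bar F=\max_iF_i=o_p(m^c)$ for every $c>0$. By (A1)–(A2), the functions $a_i''$ and $h_i$, and each of their derivatives, are bounded by $Ce^{C|\theta|}$.

## A.1 Preliminary Estimates

Let $u_i$ solve $a_i'(u_i)=\bar y_i$. Given $\theta_i^0$, Chernoff's bound shows that $\bar y_i$ lies between $a_i'(\theta_i^0-1)$ and $a_i'(\theta_i^0+1)$, except with probability at most $2e^{-m/F_i}$. Hence all the $u_i$ exist and $\max_i|u_i-\theta_i^0|\le1$.

We need a moment expansion of the type used for panel data (Hahn and Newey, 2004). If $f_i$ and its first four derivatives are bounded by $Ce^{C|\theta|}$, then

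$$\frac1n\sum_if_i(u_i)=\frac1n\sum_iE\left\{f_i+\frac{(h_if_i')'}{2m}\right\}(\theta_i^0)+O_p(m^{-2}+n^{-1/2}). \tag{7}$$

To see this, reset $u_i$ to $\theta_i^0$ on the exceptional event. Expand $f_i\circ(a_i')^{-1}$ about $a_i'(\theta_i^0)$ with a fourth-order remainder. The $k$th conditional cumulant of $\bar y_i$ is $a_i^{(k)}(\theta_i^0)/m^{k-1}$, and by the Cauchy–Schwarz inequality the exceptional event contributes $O(F_im^{-k})$ for every $k$. This gives the mean in (7). The variance of the average is $O(1/n)$.

Put $B_i(\theta)=a_i(\theta)-a_i(u_i)-a_i'(u_i)(\theta-u_i)$. Taylor's theorem and convexity give

$$B_i(u_i+r)\ge\min(r^2,|r|)/F_i,\qquad B_i(u_i+r)\le F_ir^2\ \text{ for }|r|\le1. \tag{8}$$

The following lemma is analogous to a result of Jiang et al. (2022). We prove it because our designs and parameters vary with $n$.

**Lemma 2.** *Under (A1)–(A4), $\tilde D-D_0=O_p(n^{-1/2})$ and $\sqrt n(\tilde\beta-\beta_n)=\Sigma^{-1}n^{-1/2}\sum_ix_ib_i^0+o_p(1)$.*

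*Proof.* Let $e_i=u_i-x_i^T\beta$, and let $Q_i$ be the probability law with density proportional to $\exp\{-mB_i(u_i+r)\}$. Up to a constant, the marginal log-likelihood of cluster $i$ is

$$-\frac12\log D-\frac{e_i^2}{2D}+\log\int\exp\left(-\frac{2e_ir+r^2}{2D}\right)Q_i(dr).$$

On the compact parameter set, the integrand minus one, and its first two parameter derivatives, are bounded by $\bar F|r|e^{\bar F|r|}$. By (8), the $Q_i$-integral of this bound is $O(\bar F^{3}m^{-1/2})=o_p(1)$.

It follows from (7) that the average log-likelihood equals, up to a constant,

$$-\tfrac12\log D-\{D_0+(\beta-\beta_0)^T\Sigma(\beta-\beta_0)\}/(2D)+o_p(1),$$

uniformly and with two derivatives. The maximizer is therefore consistent. The average Hessian on shrinking neighborhoods of $(\beta_0,D_0)$ is $-\mathrm{diag}\{\Sigma/D_0,1/(2D_0^2)\}+o_p(1)$.

At the true parameter, the cluster scores are $x_iE(b_i^0\mid y_i)/D_0$ and $[E\{(b_i^0)^2\mid y_i\}-D_0]/(2D_0^2)$. They are independent across clusters and centered, with bounded variances.

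The independent centered variables $E(b_i^0\mid y_i)-b_i^0$ have variances tending uniformly to zero. Indeed, the conditional mean has no larger mean squared error than $u_i-x_i^T\beta_n$ clipped to $[-M,M]$, with value zero when $u_i$ is undefined. That error vanishes as $m\to\infty$ and then $M\to\infty$. The score for $\beta$ is thus $\sum_ix_ib_i^0/D_0+o_p(\sqrt n)$, and a Taylor expansion finishes the proof. □

## A.2 The Estimating Equations

For $\omega=(\beta,\rho,D)$ with $\rho,D>0$, define $\theta_i$ and $b_i=\theta_i-x_i^T\beta$ by

$$m\{a_i'(u_i)-a_i'(\theta_i)\}=\rho b_i. \tag{9}$$

The solution $\theta_i$ is unique and lies between $x_i^T\beta$ and $u_i$. Define the following functions of $\omega$:

$$\bar\beta=\Sigma^{-1}\frac1n\sum_ix_i\theta_i,\qquad \sigma^2=\frac1n\sum_ib_i^2,\qquad V=\frac1n\sum_i\{ma_i''(\theta_i)+1/D\}^{-1}.$$

For a fit with $b\neq0$, set $\rho=1/D+\lambda w/\|b\|$ and $t=\lambda/(\rho\sqrt n)$. By convexity, such fits correspond exactly to the solutions of

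$$\{\Sigma(\bar\beta-\beta)\}_k=n^{-1/2}t\,v_k\varsigma_k,\qquad D=\sigma^2+V,\qquad \rho=\frac1D+\frac{\rho wt}{\sigma}, \tag{10}$$

where $\varsigma_k$ is a subgradient of $|\beta_k|$.

The first equation says that $\beta=P_t(\bar\beta)$, where $P_t(\bar\beta)$ minimizes

$$\tfrac12(\beta-\bar\beta)^T\Sigma(\beta-\bar\beta)+n^{-1/2}t\sum_kv_k|\beta_k|$$

with $\bar\beta$ held fixed. This proximal map is non-expansive in the $\Sigma$-norm, whatever the weights. Take the inner product of the first equation with $\beta-\beta_0$. The terms outside $S$ are non-negative and the weights in $S$ are bounded, so

$$\|P_t(\bar\beta)-\beta_0\|\le C\|\bar\beta-\beta_0\|+Ctn^{-1/2}. \tag{11}$$

Let $L_*$ be the first term of (1) evaluated at $\theta_i=u_i$. By (3), every fit with $b\ne0$ has $L=L_*+n+(n/m)G(\omega)$, where

$$G=\frac mn\sum_ig_i,\qquad g_i=2mB_i(\theta_i)-\frac1{1+mDa_i''(\theta_i)},\qquad \frac{\partial g_i}{\partial\theta_i}=-2\rho b_i+\frac{mDa_i'''(\theta_i)}{\{1+mDa_i''(\theta_i)\}^2}. \tag{12}$$

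Uniformly on compact sets of $\omega$, equation (9) gives

$$\theta_i=u_i-\frac{\rho h_i(u_i)e_i}m+O\left(\frac{F_i}{m^2}\right),$$

$$\nabla_{(\beta,\rho)}\theta_i=\frac{(\rho x_i,-b_i)}{ma_i''(\theta_i)+\rho}=\frac{h_i(u_i)(\rho x_i,-e_i)}m+O\left(\frac{F_i}{m^2}\right).$$

Substitution in (12) shows that, both in value and in gradient,

$$G=\frac1n\sum_ih_i(u_i)(\rho^2e_i^2-1/D)+O_p(1/m). \tag{13}$$

Let $\omega_0=(\beta_0,1/D_0,D_0)$, and let $\mathcal E$ denote any term bounded by $C\|\omega-\omega_0\|+O_p(\epsilon)$. Apply (7), together with the normal integration by parts formula $E\{b\,h_i(x_i^T\beta_0+b)\}=D_0Eh_i'(x_i^T\beta_0+b)$. We obtain

$$\begin{aligned}
&\Sigma(\bar\beta-\beta_n)=(-\xi/2+\mathcal E)/m+O_p(n^{-1/2}),\qquad \nabla\bar\beta=O_p(1/m),\\
&\sigma^2=D_0+\mathcal E,\qquad \nabla\sigma^2=\mathcal E,\qquad V=O_p(1/m),\qquad \nabla V=O_p(m^{-2}),\\
&\nabla_\beta G=-2\xi/D_0+\mathcal E,\qquad \partial_\rho G=2K/D_0+\mathcal E,\qquad \partial_DG=O_p(1).
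\end{aligned} \tag{14}$$

In the first line, the bias of $u_i$ contributes $\xi/(2m)$ and the shrinkage in (9) contributes $-\xi/m$.

## A.3 Proof of Lemma 1

*Construction of the curve.* Consider the map

$$T_t(\omega)=\left(P_t(\bar\beta),\ \frac1{\sigma^2+V}+\frac{\rho wt}\sigma,\ \sigma^2+V\right).$$

By (14), its Lipschitz constant on a small ball of radius $r_0$ about $\omega_0$ is at most $C(r_0+t)+o_p(1)$. By (11) and (14), $\|T_t(\omega_0)-\omega_0\|\le Ct+O_p(\epsilon)$.

Choose $r_0$ small, and then $t_0$ small. For every $t\le t_0$, the map is a contraction of the ball into itself. Its unique fixed point $\omega(t)$ solves (10), is continuous in $t$, and satisfies $\|\omega(t)-\omega_0\|=O_p(\epsilon+t)$. For $t\le\bar t$, this fit retains the random effect and all coefficients in $S$.

*Increments.* Put $r=\epsilon+t+t'$ and apply (14) on the segment joining $\omega(t)$ to $\omega(t')$. The last two equations of (10), together with $w=D_0^{-\kappa}+O_p(n^{-1/2})$, give

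$$|\Delta D|+|\Delta\sigma|=O_p(r)\|\Delta\omega\|,\qquad \Delta\rho=D_0^{-\kappa-3/2}\Delta t+O_p(r)(|\Delta t|+\|\Delta\omega\|).$$

Hence $\|\Delta\omega\|=O_p(1)(|\Delta t|+\|\Delta\beta\|)$. The last line of (14) now gives (5), and the first gives

$$\Delta\bar\beta=O_p(1/m)(|\Delta t|+\|\Delta\beta\|). \tag{15}$$

*Exclusion of other fits.* We have $L(0)=L_*+n+O_p(n/m)$. Consider any fit with $L\le L(0)+3n$. All the bounds below are uniform over such fits.

Since $2m\sum_iB_i(\theta_i)\le5n$, inequality (8) and the Cauchy–Schwarz inequality yield

$$n^{-1}\sum_i|\theta_i-u_i|\le m^{-1/3}. \tag{16}$$

Thus $\bar\beta=\beta_0+o_p(1)$. If $b=0$, then $\beta=\bar\beta$, and (16) forces $n^{-1}\sum_i|u_i-x_i^T\beta_0|=o_p(1)$. This is impossible, because that average converges to $E|b_1^0|>0$. Every fit with $b=0$ therefore has $L>L(0)+3n$, and so it also has larger IC than the fit at $t=0$.

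Now suppose that $b\ne0$ and $L\le L(0)+p\pi_n$. The first equation of (10) gives $\beta^T\Sigma(\bar\beta-\beta)\ge0$, so $\beta$ is bounded. Consequently $|\theta_i|\le|\theta_i^0|+C$, and (16) implies

$$\sigma^2=D_0+(\beta-\beta_0)^T\Sigma(\beta-\beta_0)+o_p(1),\qquad V=o_p(1).$$

The last equation of (10) forces $t<\sigma/w$. Thus $t$ is bounded however large $\lambda$ is. By (11), $\beta=\beta_0+o_p(1)$, and hence $D=D_0+o_p(1)$.

It remains to locate $\rho$, which is at least $1/D$. By (16), the second term of $g_i$ contributes $-n^{-1}\sum_ih_i(u_i)/D_0+o_p(1)$ to $G$, as it does at $t=0$. The contribution of the first term is non-decreasing in $\rho$ for fixed $\beta$, by (9). As in (13), it equals $K\rho^2+o_p(1)$ for $1/D\le\rho\le2/D_0$. Therefore

$$K\{\min(\rho,2/D_0)^2-D_0^{-2}\}\le G(\omega)-G(\omega(0))+o_p(1)\le pm\pi_n/n+o_p(1).$$

So $\rho=1/D_0+o_p(1)$, and (10) gives $t=o_p(1)$. By uniqueness in the ball, the fit is $\omega(t)$, with $t\le\bar t$ if $\bar t$ decreases slowly enough.

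Finally, IC is lower semicontinuous on $[0,\bar t]$, so its minimum is attained. □

# B Proofs of the Main Results

## B.1 Removing One Coefficient

Suppose that $S=\{1,\ldots,p-1\}$. Put $\hat\delta=\beta_p(0)$ and $\gamma=s\sqrt n|\tilde\beta_p|^\kappa$. The last row of $\Sigma^{-1}$ is $d^T/s$, so (14) gives

$$\hat\delta=\delta_n-\frac{\zeta}{2ms}+O_p(\epsilon/m+n^{-1/2}). \tag{17}$$

**Lemma 3.** *In this setting, the following statements hold uniformly on the curve.*

*(a) If $\beta_p(t)=0$, then $t\ge\gamma\{|\hat\delta|-O_p(\iota)(t+|\hat\delta|)\}$ and*

$$\frac{mD_0}{2n}\{L(t)-L(0)\}=At+\zeta\hat\delta+O_p(\epsilon+t)(t+|\hat\delta|).$$

*(b) Suppose that $\gamma(\iota+|\hat\delta|)=o_p(1)$. Then $\beta_p(t)$ moves monotonically to zero, which it reaches at $t_1=\gamma|\hat\delta|\{1+o_p(1)\}$. On $[t_1,\bar t]$ it remains zero and $L$ is strictly increasing. For $t<t_1$,*

$$L(t_1)-L(t)=\frac{2n|\beta_p(t)|}{mD_0}\left[A\gamma\{1+o_p(1)\}+\zeta\,\mathrm{sgn}(\hat\delta)+O_p(\epsilon+t_1)\right]. \tag{18}$$

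*Proof.* The signs $\varsigma_k$, $k\in S$, are constant on the curve. Taking differences in the rows of (10) indexed by $S$, and using (15), we obtain

$$\Delta\beta=d\,\Delta\beta_p+O_p(\iota)(|\Delta t|+|\Delta\beta_p|).$$

Thus (5) becomes

$$\frac{mD_0}{2n}\Delta L=A\Delta t-\zeta\Delta\beta_p+O_p(\epsilon+t+t')(|\Delta t|+|\Delta\beta_p|). \tag{19}$$

The inner product of the first equation of (10) with $d$ gives

$$\beta_p(t)+\frac t\gamma\,\varsigma_p=\psi(t),\qquad\text{where}\quad \psi(t)=\bar\beta_p(t)-\frac t{s\sqrt n}\sum_{k\in S}d_kv_k\varsigma_k .$$

Here $\psi(0)=\hat\delta$ and $\Delta\psi=O_p(\iota)(|\Delta t|+|\Delta\beta_p|)$. If $\beta_p(t)=0$, then $t\ge\gamma|\psi(t)|$. Together with (19), this proves (a).

Under the assumption in (b), $\Delta\psi=o_p(1)(|\Delta t|/\gamma+|\Delta\beta_p|)$. Up to the first zero of $\beta_p$, it follows that

$$\Delta t=-\gamma\,\mathrm{sgn}(\hat\delta)\,\Delta\beta_p\{1+o_p(1)\}.$$

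This gives monotonicity, the value of $t_1$ and, by (19), equation (18).

If $\beta_p(t)\ne0$ for some $t>t_1$, then

$$|\beta_p(t)|+(t-t_1)/\gamma=|\psi(t)|-|\psi(t_1)|,$$

which contradicts the bound on $\Delta\psi$. Equation (19) then shows that $L$ is strictly increasing after $t_1$. □

## B.2 Proof of Theorem 1

By (17), $\hat\delta=o_p(1)$ and its sign is opposite to that of $\zeta$. Since $\kappa>1$, Lemma 2 gives $n^{1/(2\kappa)}(\tilde\beta_p-\delta_n)=o_p(1)$. Hence $\gamma=s\sqrt n|\delta_n|^\kappa+o_p(1)$.

By (6), $A\gamma-|\zeta|$ is negative and bounded away from zero. Lemma 3(b) applies, and (18) gives $L(t_1)<L(t)$ for every $t<t_1$. The same inequality holds for $t>t_1$ by Lemma 3(b), and for fits off the curve by Lemma 1(a).

Every fit with the true support thus has a larger $L$ than the fit at $t_1$, one more fixed effect, and the same number of random coefficients. □

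## B.3 Proof of Theorem 2

Here $\iota=o(|\delta_n|)$, so $\epsilon=O(|\delta_n|)$. By (17) and Lemma 2,

$$\hat\delta=\delta_n\{1+o_p(1)\},\qquad \gamma=s\sqrt n|\delta_n|^\kappa\{1+o_p(1)\}.$$

Since $\kappa\le2$ and $\sqrt n|\delta_n|\to\infty$, we also have $|\delta_n|=o_p(\gamma)$. Write $U_n=As\sqrt n|\delta_n|^{1+\kappa}$.

Suppose that $\liminf R_n>1$, and consider any $t$ with $\beta_p(t)=0$. Lemma 3(a) gives $At\ge U_n\{1+o_p(1)\}$, so $\delta_n^2=o_p(t)$. It then gives

$$L(t)-L(0)\ge\frac{2n}{mD_0}\left[U_n\{1+o_p(1)\}+\zeta\delta_n\{1+o_p(1)\}\right]>\log n .$$

No such fit is selected. By Lemma 1(a), the selected fit has the true support.

Suppose that $\limsup R_n<1$. Then $U_n=O(|\delta_n|+m\log n/n)=o(1)$, so Lemma 3(b) applies. For $t<t_1$, we have $|\beta_p(t)|\le|\hat\delta|$ and $\epsilon+t_1=o_p(\gamma)$. Hence

$$L(t_1)-L(t)\le\frac{2n}{mD_0}\left[U_n\{1+o_p(1)\}+\zeta\delta_n\{1+o_p(1)\}\right]_+<\log n .$$

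The fit at $t_1$ is therefore selected. □

## B.4 Proof of Proposition 1

By (17), $\hat\delta=-\zeta(2ms)^{-1}\{1+o_p(1)\}$.

If $\kappa\ge1$, then $\gamma=O_p(1)$ and Lemma 3(b) applies. The bracket in (18) is $A\gamma-|\zeta|+o_p(1)$. At $t=0$, its multiplier has order $n/m^2$, which dominates $\log n$. For $\kappa>1$, we have $\gamma=o_p(1)$, so the coefficient is removed. For $\kappa=1$, Lemma 2 shows that $\gamma/(sD_0)^{1/2}$ converges in law to the absolute value of a standard normal variable. Apart from an event of vanishing probability, the coefficient is then selected exactly when $A\gamma>|\zeta|$.

If $\kappa<1$, then $\gamma\to\infty$ in probability. By Lemma 3(a), any $t$ with $\beta_p(t)=0$ satisfies $t\ge\gamma|\hat\delta|\{1+o_p(1)\}$. Hence $L(t)-L(0)\ge c\gamma n/m^2>\log n$, and no such fit is selected. □

## B.5 Proof of Theorem 3(a)

By (11) and (14), both $\bar\beta(t)-\beta_0$ and $\beta(t)-\beta_0$ are $O_p(\iota)$, uniformly on the curve. If $\beta_k(t)\ne0$ for some $k\notin S$, then (10) and $\kappa\ge2$ give

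$$t=\sqrt n|\tilde\beta_k|^\kappa\,O_p(\iota)=O_p(\iota n^{-1/2}).$$

So there is $t_1=O_p(\iota n^{-1/2})$ such that every fit on $[t_1,\bar t]$ has the true support.

Take $t<t_1$ and put $\Delta\beta=\beta(t)-\beta(t_1)$. Outside $S$, we have $\Delta\beta_k=\beta_k(t)$. The first equation of (10) therefore gives

$$\Delta\beta^T\Sigma\{\bar\beta(t)-\beta(t)\}\ge-O_p(n^{-1/2})\|\Delta\beta\|. \tag{20}$$

Decompose

$$\bar\beta(t)-\beta(t)=\{\bar\beta(t)-\beta_0\}-\{\beta(t_1)-\beta_0\}-\Delta\beta .$$

For the first term, (14) gives $\Sigma\{\bar\beta(t)-\beta_0\}=-\xi/(2m)+O_p(m^{-2}+n^{-1/2})$. The second term is supported on $S$ and is $O_p(\iota)$. By (10) and (15), the coordinates of $\Sigma\Delta\beta$ in $S$ are $O_p(\|\Delta\beta\|/m+\iota t_1)$. Substitution in (20) gives

$$-\frac{\xi^T\Delta\beta}{2m}\ge c\|\Delta\beta\|^2-O_p(m^{-2}+n^{-1/2})\|\Delta\beta\|-O_p(\iota^2t_1).$$

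Now use (5) and $\iota^2=O(1/m)$. Uniformly in $t<t_1$,

$$L(t)-L(t_1)\ge\frac{4n}{D_0}\left\{c\|\Delta\beta\|^2-O_p(m^{-2}+n^{-1/2})\|\Delta\beta\|\right\}-O_p(nt_1/m).$$

Completing the square and using $nt_1/m=O_p(\sqrt n/m^2+1/m)$ shows that this is at least $-O_p(1+n/m^4)$. An overfitted model pays at least $\pi_n$ more in complexity, so it is not selected. □

## B.6 Proof of Theorem 3(b)

Work along a subsequence on which $m^4\log n/n\le M$. Then $n^{-1/2}=o(m^{-2})$.

*The design.* Take Poisson responses with $z_{ij}=1$. For a positive integer $J$ chosen below, let $(x_i,m_i)=(1,m)$ for odd $i$ and $(x_i,m_i)=(-2,2m+J)$ for even $i$. Then $\Sigma\to5/2$, and

$$H_1:=\frac{e^{D_0/2}}n\sum_i\frac{x_i}{m_i}=\frac{Je^{D_0/2}+o(1)}{4m^2},\qquad H_2:=\frac{e^{2D_0}}n\sum_i\frac{x_i}{m_i^2}=\frac{e^{2D_0}+o(1)}{4m^2}.$$

Since $\zeta=-mH_1=O(1/m)$, equation (17) gives $\hat\delta=O_p(m^{-2})$. Also $\gamma=O_p(n^{-1/2})$. Lemma 3(b) applies with $t_1=o_p(m^{-4})$, and the fit at $t_1$ has the smallest $L$ among fits on the curve with the true support. It suffices to show that $L(t_1)-L(0)>\log n$.

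*Second-order expansions.* On the segment from $\omega(0)$ to $\omega(t_1)$, we have $\beta=O_p(m^{-2})$ and $\omega-\omega_0=O_p(1/m)$. Put $q_i=e^{-u_i}/m_i$. Equation (9) reads $\theta_i=u_i+\log(1-\rho b_iq_i)$, and $\partial_\beta\theta_i=\rho x_i/(q_i^{-1}-\rho b_i+\rho)$. Expanding these expressions and using (12), we get

$$\begin{aligned}
\theta_i&=u_i-\rho u_iq_i+\rho^2(u_i-u_i^2/2)q_i^2+F_i\,O_p(m^{-3}),\\
\partial_\beta g_i&=x_i\left\{-2\rho^2u_iq_i+(4\rho^3u_i-2\rho^3u_i^2+\rho/D)q_i^2\right\}+F_i\,O_p(m^{-3}),
\end{aligned} \tag{21}$$

uniformly in $i$ and along the segment.

The required averages are, each with error $o_p(m^{-2})$,

$$\begin{aligned}
n^{-1}\textstyle\sum_ix_iu_i&=-\tfrac12H_1-\tfrac5{12}H_2,\\
n^{-1}\textstyle\sum_ix_iu_iq_i&=-D_0H_1-(2D_0+\tfrac32)H_2,\\
n^{-1}\textstyle\sum_ix_i(1,u_i,u_i^2)q_i^2&=(1,\,-2D_0,\,D_0+4D_0^2)H_2 .
\end{aligned} \tag{22}$$

The last two lines follow from (7), after taking out the factors $1/m$ and $1/m^2$. For the first line, carry the expansion behind (7) two orders further. For a Poisson total with mean $\Lambda=m_ie^{\theta_i^0}$, its second, third and fourth central moments contribute $-1/(2\Lambda)$, $1/(3\Lambda^2)$ and $-3/(4\Lambda^2)$ to the conditional mean of $u_i-\theta_i^0$. The remainder is $O(F_im^{-3})$.

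Every average in (22) is $O_p(m^{-2})$, so we may replace $(\rho,D)$ by $(1/D_0,D_0)$ when averaging (21). With errors $o_p(m^{-2})$, this gives

$$\Sigma\bar\beta=\frac12H_1-\left(\frac5{12}+\frac1{D_0}\right)H_2,\qquad \frac{\partial_\beta G}m=\frac2{D_0}H_1-\frac{4D_0+6}{D_0^2}H_2 .$$

Put $J_1=(5/6+2/D_0)e^{3D_0/2}$ and $J_2=(2+3/D_0)e^{3D_0/2}$. Then

$$\hat\delta=\frac{e^{D_0/2}(J-J_1)+o_p(1)}{20m^2},\qquad \frac{\partial_\beta G}m=\frac{e^{D_0/2}(J-J_2)+o_p(1)}{2D_0m^2}. \tag{23}$$

*The other coordinates.* By (21) and (22),

$$\partial_\beta\sigma^2=\frac2n\sum_ib_i(\partial_\beta\theta_i-x_i)=O_p(m^{-2})$$

on the segment. Also $\partial_\rho\sigma^2=O_p(1/m)$ and $\nabla V=O_p(m^{-2})$. The last two equations of (10) then give $|\Delta D|+|\Delta\rho|=O_p(m^{-4}+t_1)=O_p(m^{-4})$. These changes contribute only $O_p(n/m^5)$ to $L(t_1)-L(0)$.

*Conclusion.* Since $\Delta\beta=-\hat\delta$, equation (23) yields

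$$L(t_1)-L(0)=\frac n{m^4}\{\tau+o_p(1)\},\qquad \tau=\frac{e^{D_0}(J-J_1)(J_2-J)}{40D_0}.$$

Let $J$ be the integer nearest to $(J_1+J_2)/2$. Then $\tau\to\infty$ as $D_0\to\infty$, so we can fix $D_0$ with $\tau>M$. It follows that $L(t_1)-L(0)>\log n$ with probability tending to one, and the true model is not selected. □
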